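# Limit laws and attainable levels for conditional extremile estimation in heavy-tailed heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=m(X)+\sigma(X)\varepsilon$ with i.i.d. heavy-tailed noise, Chen, Ma and Sun (2023) proved asymptotic normality of a direct estimator of intermediate conditional extremiles. They assumed a smooth, second-order regularly varying noise law with tail index $\gamma<1/2$, and uniformly accurate estimates of $m$ and $\sigma$. Under weaker conditions on these estimates, we obtain the limit law at every intermediate level, for any noise with finite mean and a regularly varying right tail of index $0<\gamma<1$. The limit is normal for $\gamma\le1/2$ and stable otherwise.

We then take an i.i.d. design whose density is bounded above and below on $[0,1]^d$, with $m$ and $\log\sigma$ in Hölder balls of known exponents $\alpha$ and $\beta$. Let $k$ be the effective sample size and put
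$$\Delta_n=n^{-\beta/(2\beta+d)}+n^{-\alpha/(2\alpha+d)}/u,$$
where $u$ is a noise quantile of the same order as the extremile. We construct an estimator within relative distance $O_{\mathbb P}(\Delta_n+1/k)$ of the oracle that knows $m$ and $\sigma$. If the noise has finite Fisher information, the order $\Delta_n$ cannot be reduced. If also $\gamma<1/2$, the normal limit of Chen, Ma and Sun is attainable by a regular estimator if and only if $\sqrt k\,\Delta_n\to0$, and no regular estimator has a smaller variance.

*Keywords:* Conditional extremiles; Regular variation; Heteroscedastic regression; Stable limit; Orthogonal scores; Minimax bounds

## 1. Introduction

Large losses in insurance and finance are commonly summarized by a risk measure at a level close to one. The extremiles of Daouia et al. (2019) suit this purpose because they are both coherent and explicit. For $1/2\le\tau<1$, the extremile of a distribution function $F$ with finite mean is
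$$
\xi_\tau=T_r(F):=\int_0^1F^{-1}(t)\,d(t^r)=\int_0^\infty(1-F^r)\,dy-\int_{-\infty}^0F^r\,dy,\qquad r=\frac{\log(1/2)}{\log\tau}. \tag{1}
$$
For integer $r$ this is the expected maximum of $r$ independent copies. For continuous $F$ it agrees with the weighted least squares definition.

Covariates were brought into the theory by Daouia et al. (2022). Chen et al. (2023) treated the model $Y=m(X)+\sigma(X)\varepsilon$ by computing sample extremiles from residuals. With $k=n(1-\tau_n)$, their Theorems 3.1 and 3.4 give a normal limit at rate $\sqrt k$. The noise must have tail index $\gamma<1/2$ and satisfy a von Mises condition, a second-order condition and a global condition on the derivative of its density. Bias conditions restrict the level, and $m$ and $\sigma$ must be estimated with uniform error $o_{\mathbb P}(k^{-1/2})$.

The same uniform control of residuals underlies the work of Ahmad et al. (2020) on quantiles, Girard et al. (2021) on expectiles, and Chaouch and Bouchentouf (2026) on functional covariates. Inference on extreme Expected Shortfall has been extended to infinite variance by Daouia et al. (2025) and to heterogeneous data by Daouia et al. (2026). For observed i.i.d. data, normal and stable limits of sums of extreme order statistics are due to Csörgő and Mason (1986) and Csörgő et al. (1991); see Viharos (1991) for weighted sums. The three regimes found below correspond to theirs. To our knowledge, the levels at which a conditional extremile can be estimated as if $m$ and $\sigma$ were known have not been determined.

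This paper makes three contributions.

First, we find the limit law of the estimator of Chen et al. (2023) for all $0<\gamma<1$ and all intermediate levels. The noise needs only a finite mean and a regularly varying right tail, and the conditions on the estimates of $m$ and $\sigma$ are relaxed.

Second, for Hölder functions of known smoothness and an i.i.d. design with density bounded above and below, we construct an estimator that needs no assumption on residuals. Its scale estimate attains the usual nonparametric rate, up to a constant factor, however small the Hölder exponent of $m$ is. The noise law is unknown and need not have a density.

Third, for noise with finite Fisher information, we prove that this estimator matches the oracle on the largest possible range of intermediate levels. When $\gamma<1/2$ it is also efficient on that range.

Section 2 sets out the model. Section 3 gives the limit laws at intermediate and extreme levels. Section 4 contains the new estimator and the lower bounds. Examples follow in Section 5, and Section 6 concludes. Lemmas and proofs are collected in Appendices A and B.

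## 2. The regression model and the direct estimator

We observe
$$
Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad 1\le i\le n,
$$
where $\sigma>0$, the $\varepsilon_i$ are i.i.d. with distribution function $F$, and each $\varepsilon_i$ is independent of $X_i$. For a fixed point $x$, the target is
$$\xi_\tau(Y\mid x)=m(x)+\sigma(x)\xi_\tau(\varepsilon).$$

Write $\overline F=1-F$ and $U(t)=F^{-1}(1-1/t)$. Throughout, $\tau_n$ is an intermediate level, meaning that $\tau_n\to1$ and $k=n(1-\tau_n)\to\infty$. We suppress the index $n$ in
$$
r=\frac{\log(1/2)}{\log\tau_n}\sim\frac{n\log2}{k},\qquad u=U(r).
$$
For $z\in\mathbb R^N$ with order statistics $z_{1,N}\le\dots\le z_{N,N}$, put
$$
M(z)=\sum_{i=1}^N\omega_iz_{i,N},\qquad \omega_i=\frac{i^{r-1}}{\sum_{j=1}^Nj^{r-1}}.
$$
Given first-stage estimates $\bar m$ and $\bar\sigma>0$, the residuals are $\widehat\varepsilon_i=(Y_i-\bar m(X_i))/\bar\sigma(X_i)$. The direct estimator and its oracle version are
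$$
\widehat\xi^M_{\tau_n}(Y\mid x)=\bar m(x)+\bar\sigma(x)M(\widehat\varepsilon),\qquad
\widetilde\xi_{\tau_n}(Y\mid x)=m(x)+\sigma(x)M(\varepsilon). \tag{2}
$$

We do not standardize the noise, since its variance may be infinite. The target and the oracle do not depend on the standardization. Moreover, $\widehat\xi^M_{\tau_n}(Y\mid x)$ is unchanged by the substitution
$$
(\bar m,\bar\sigma)\mapsto(\bar m-c\bar\sigma/\lambda,\ \bar\sigma/\lambda),\qquad c\in\mathbb R,\ \lambda>0. \tag{3}
$$

## 3. Limit laws under regular variation

We use one condition on the noise and one on the residuals. In the latter, $\eta_n\to0$ is deterministic.

**Condition $\mathcal H(\gamma)$:** $\mathbb E|\varepsilon|<\infty$, and $\overline F$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1$.

**Condition $\mathcal R(\eta_n)$:** One of the following holds.

(a) $\max_{i\le n}|\widehat\varepsilon_i-\varepsilon_i|/(u+|\varepsilon_i|)=O_{\mathbb P}(\eta_n)$.

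(b) $\widehat\varepsilon_i=a_i+b_i\varepsilon_i$, where $b_i>0$, the array $(a_i,b_i)_{i\le n}$ is independent of $(\varepsilon_i)_{i\le n}$, and
$$
\max_{i\le n}\big(|a_i|+b_i+b_i^{-1}\big)=O_{\mathbb P}(1),\qquad \frac1n\sum_{i=1}^n\Big(\frac{|a_i|}{u}+|b_i-1|\Big)=O_{\mathbb P}(\eta_n).
$$

Alternative (a) permits any dependence between the first stage and the noise. Alternative (b) is intended for a first stage fitted on separate data, and asks for a rate only on average.

### 3.1. Intermediate extremile of the noise

For $\gamma<1/2$, set $v_n=\sqrt k$ and $Z_\gamma\sim\mathcal N(0,V(\gamma))$, where
$$
V(\gamma)=\frac{\gamma^2\log2}{\Gamma(1-\gamma)^2}\int_0^\infty\!\!\int_0^\infty(st)^{-\gamma-1}e^{-s-t}(s\wedge t)\,ds\,dt.
$$
For $\gamma\ge1/2$, set
$$
v_n=\Gamma(1-\gamma)\frac{nu}{rs_n},\qquad
s_n=\begin{cases}\Big(2n\int_u^{U(n)}y\overline F(y)\,dy\Big)^{1/2},&\gamma=1/2,\\[1mm] U(n),&\gamma>1/2.\end{cases}
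$$
Let $Z_{1/2}\sim\mathcal N(0,1)$. For $\gamma>1/2$, let $Z_\gamma$ be the centered stable variable with
$$
\mathbb Ee^{itZ_\gamma}=\exp\Big\{\frac1\gamma\int_0^\infty(e^{ity}-1-ity)\,y^{-1-1/\gamma}\,dy\Big\}.
$$

**Theorem 3.1.** *Under $\mathcal H(\gamma)$, we have $v_n=k^{\min(1/2,\,1-\gamma)+o(1)}$. If also $\mathcal R(\eta_n)$ holds with $v_n\eta_n\to0$, then*
$$
v_n\Big(\frac{M(\widehat\varepsilon)}{\xi_{\tau_n}(\varepsilon)}-1\Big)\xrightarrow{d}Z_\gamma.
$$

**Remark 1.** The case $\gamma<1/2$ contains Theorem 3.1 of Chen et al. (2023). Their conditions $\mathcal C_1$, $\mathcal C_2$, $\mathcal C_3$ and their bias condition are replaced by regular variation, so $F$ may even be discrete. Their residual condition (7) is alternative (a) with $1$ in place of $u\to\infty$. Taking $\widehat\varepsilon=\varepsilon$ gives the corresponding extension of the normal limit for this estimator in Theorem 4 of Daouia et al. (2019).

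### 3.2. Intermediate and extreme conditional extremiles

At the point $x$ we require
$$
\frac{|\bar m(x)-m(x)|}{u}+\Big|\frac{\bar\sigma(x)}{\sigma(x)}-1\Big|=O_{\mathbb P}(\eta_n). \tag{4}
$$

**Theorem 3.2.** *Under $\mathcal H(\gamma)$, $\mathcal R(\eta_n)$ and (4),*
$$\widehat\xi^M_{\tau_n}(Y\mid x)=\widetilde\xi_{\tau_n}(Y\mid x)+O_{\mathbb P}(u\eta_n).$$
*If in addition $v_n\eta_n\to0$, then*
$$
v_n\Big(\frac{\widehat\xi^M_{\tau_n}(Y\mid x)}{\xi_{\tau_n}(Y\mid x)}-1\Big)\xrightarrow{d}Z_\gamma. \tag{5}
$$

Now let $\tau_n'$ be an extreme level, with $n(1-\tau_n')\to c'\in[0,\infty)$. Put $\ell_n=\log\{(1-\tau_n)/(1-\tau_n')\}$ and $w_n=\sqrt k/\ell_n$. Given a tail index estimator $\bar\gamma$, the extrapolated estimator is
$$
\widehat\xi^{M,\star}_{\tau_n'}(Y\mid x)=\bar m(x)+\bar\sigma(x)e^{\bar\gamma\ell_n}M(\widehat\varepsilon).
$$
Only here do we use the second-order condition
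$$
\lim_{t\to\infty}\frac{U(ty)/U(t)-y^\gamma}{A(t)}=y^\gamma\frac{y^\rho-1}{\rho},\qquad y>0, \tag{6}
$$
where $\rho<0$ and $A$ has constant sign and tends to zero.

**Theorem 3.3.** *Assume $\mathcal H(\gamma)$, $\mathcal R(\eta_n)$, (4) and (6). Suppose that $w_n\to\infty$, $(v_n\wedge w_n)\eta_n\to0$, $\sqrt k\{|A(n/k)|+k/n\}=O(1)$ and $\sqrt k(\bar\gamma-\gamma)\xrightarrow{d}\Psi$. Write $\mathcal E_n=\widehat\xi^{M,\star}_{\tau_n'}(Y\mid x)/\xi_{\tau_n'}(Y\mid x)-1$.*

*(i) If $w_n=o(v_n)$, which is automatic when $\gamma\le1/2$, then $w_n\mathcal E_n\xrightarrow{d}\Psi$.*

*(ii) If $v_n=o(w_n)$, which is automatic when $\gamma>1/2$ and $c'>0$, then $v_n\mathcal E_n\xrightarrow{d}Z_\gamma$.*

**Remark 2.** Conditions (14) and (15) of Chen et al. (2023), together with their Lemma A.1, imply $\mathcal R(\eta_n)$ and (4) for some $\eta_n=o(k^{-1/2})$. Hence Theorems 3.2 and 3.3 contain both assertions of their Theorem 3.4. The extrapolation limit $\Psi$ persists at $\gamma=1/2$, but for $\gamma>1/2$ and $c'>0$ the intermediate estimator dominates the error. For $\gamma\ge1/2$, their quantile-based intermediate estimator has the faster rate $\sqrt k$, provided its second-order and bias conditions hold.

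## 4. Bias reduction for the first stage and optimality

The following condition is in force throughout this section.

**Condition $\mathcal D$:** The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $X$ has a density on $[0,1]^d$ bounded away from zero and infinity. Also $x\in[0,1]^d$, and $(m,\sigma)$ belongs to
$$
\Theta=\{(m,\sigma):\|m\|_{C^\alpha}\le B,\ \|\log\sigma\|_{C^\beta}\le B\},\qquad \alpha,\beta,B>0.
$$

Here the $C^\nu$ norm controls the derivatives up to order $\lceil\nu\rceil-1$, and the Hölder constant of exponent $\nu-\lceil\nu\rceil+1$ of the highest ones. A statement is uniform over $\Theta$ if it holds along every sequence in $\Theta$, with $F$ and the design law fixed. Put
$$
\pi_n(\nu)=n^{-\nu/(2\nu+d)},\qquad \Delta_n=\pi_n(\beta)+\pi_n(\alpha)/u.
$$

In (4) the location error is divided by $u$. To profit from this, the location error must be kept out of $\bar\sigma$. That is a real difficulty, since a rough mean can slow down variance function estimation (Wang et al., 2008). We use a scale score that is insensitive to location shifts to high order.

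Such scores go back to Waterman and Lindsay (1996); see also Bonhomme et al. (2024). Mackey et al. (2018) and Jin et al. (2025) identified the role of non-Gaussian noise in the partially linear model, and the latter calibrate their scores on residuals through cumulants. High moments do not exist here, so our scores are built from bounded functions.

### 4.1. Bias reduction for the scale estimator

The *$\nu$-grid* is the partition of $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2\nu+d)}\rceil$. The *$\nu$-fit* of a response is its least squares fit, on each cube of this grid, by a polynomial of degree at most $\lceil\nu\rceil-1$. Set
$$
s=\alpha\wedge\beta,\qquad s_0=s\wedge1,\qquad \kappa=\frac{s_0}{3s_0+d},\qquad J=\Big\lceil\frac1{2\kappa}\Big\rceil.
$$
With $\phi$ the standard normal density and $w\in L^2[-1,1]$, let
$$
g_w(y)=\int_{-1}^1w(v)\phi(y-v)\,dv.
$$
Divide a training sample of size of order $n$ into blocks $0,1,\dots,2J$ of nearly equal size.

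*Initial step.* On each cube of the $s_0$-grid, let $\widehat Q$ be the empirical quantile function of the responses from block 0. With $t_n=1/\log n$, define on that cube
$$
\bar m_0=\frac1{1-2t_n}\int_{t_n}^{1-t_n}\widehat Q(t)\,dt,\qquad
\bar\sigma_0=\int_{t_n}^{1-t_n}\operatorname{sign}(t-\tfrac12)\,\widehat Q(t)\,dt. \tag{7}
$$

*Update, for $l=0,\dots,J-1$.* Compute residuals from $(\bar m_l,\bar\sigma_l)$, and let $\mathbb P_N$ denote the average over block $2l+1$. For $p=1,2$, let $g_p=g_w$, where $w$ has minimal norm subject to the linear constraints
$$
\mathbb P_N\,g_w^{(j)}(\widehat\varepsilon)=\mathbb 1\{p=j=1\}\quad(0\le j\le J),\qquad
\mathbb P_N\,\widehat\varepsilon\,g_w'(\widehat\varepsilon)=\mathbb 1\{p=2\}. \tag{8}
$$
On block $2l+2$, form the pseudo-responses
$$
\bar m_l(X_i)+\bar\sigma_l(X_i)g_1(\widehat\varepsilon_i)\qquad\text{and}\qquad \log\bar\sigma_l(X_i)+g_2(\widehat\varepsilon_i). \tag{9}
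$$
Take $\bar m_{l+1}$ to be the $s$-fit of the first and $\log\bar\sigma_{l+1}$ the $\beta$-fit of the second.

The output is $(\bar m,\bar\sigma)=(\bar m_J,\bar\sigma_J)$. If any step is undefined, the output is $(0,1)$. The procedure uses $\alpha$ and $\beta$, but neither $F$ nor $\gamma$.

**Proposition 4.1.** *Assume $\mathcal H(\gamma)$ and $\mathcal D$. There are $c$ and $\lambda>0$, determined by the training sample and the true parameters, with $|c|+|\log\lambda|=O_{\mathbb P}(1)$, such that the functions*
$$
\mu=(m+c\sigma-\bar m)/\bar\sigma,\qquad \delta=\log(\lambda\sigma/\bar\sigma) \tag{10}
$$
*satisfy, uniformly over $\Theta$,*
$$
\|\mu\|_\infty+\|\delta\|_\infty=o_{\mathbb P}(1),\qquad |\mu(x)|+\|\mu\|_1=O_{\mathbb P}(\pi_n(s)),\qquad |\delta(x)|+\|\delta\|_1=O_{\mathbb P}(\pi_n(\beta)).
$$

By (3), the unknown constants $c$ and $\lambda$ have no effect on the direct estimator.

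### 4.2. Cross-fitted estimation of the conditional extremile

We use cross-fitting as in Chernozhukov et al. (2018). Split the sample into halves $I_1,I_2$ of sizes $n_1,n_2$ differing by at most one. Let $\widehat\xi^{(j)}$ be the direct estimator (2) at level $\tau_n$, computed from the residuals in $I_j$, with the first stage of Section 4.1 trained on the other half. Define
$$
\widehat\xi^{\rm CF}_{\tau_n}(Y\mid x)=\frac{n_1}{n}\widehat\xi^{(1)}+\frac{n_2}{n}\widehat\xi^{(2)}.
$$

**Theorem 4.1.** *Assume $\mathcal H(\gamma)$ and $\mathcal D$. At every intermediate level, uniformly over $\Theta$,*
$$
\frac{\widehat\xi^{\rm CF}_{\tau_n}(Y\mid x)-\widetilde\xi_{\tau_n}(Y\mid x)}{\xi_{\tau_n}(Y\mid x)}=O_{\mathbb P}\Big(\Delta_n+\frac1k\Big).
$$
*In particular, $\widehat\xi^{\rm CF}_{\tau_n}(Y\mid x)$ has the limit law (5) whenever $v_n\Delta_n\to0$.*

### 4.3. Lower bounds and efficiency

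The converse results need a regularity condition, which holds for Student laws among others.

**Condition $\mathcal I$:** $F$ has a positive, absolutely continuous density $f$ with $\int(1+y^2)f'(y)^2/f(y)\,dy<\infty$.

**Theorem 4.2.** *Assume $\mathcal H(\gamma)$, $\mathcal D$ and $\mathcal I$. There is $c>0$ such that every sequence of estimators $\widehat T_n$, even one that uses $F$, satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\Theta}\ \mathbb P\big(|\widehat T_n-\widetilde\xi_{\tau_n}(Y\mid x)|\ge cu\Delta_n\big)\ge\frac13.
$$
*The same holds with $\xi_{\tau_n}(Y\mid x)$ in place of the oracle. Consequently, an estimator satisfying*
$$v_n\,\frac{\widehat T_n-\widetilde\xi_{\tau_n}(Y\mid x)}{\xi_{\tau_n}(Y\mid x)}\xrightarrow{\mathbb P}0$$
*uniformly over $\Theta$ exists if and only if $v_n\Delta_n\to0$.*

For $\gamma<1/2$, the same condition characterizes the normal limit itself. Let $\mathcal F_n$ be the set of laws $dG=(1+\psi)\,dF$ with $\|\psi\|_\infty\le k^{-1/4}$ and $\int\psi^2dF\le1/n$. We call $\widehat T_n$ *regular with variance $W$* if
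$$\sqrt k\Big(\frac{\widehat T_n}{\xi_{\tau_n}(Y\mid x)}-1\Big)\xrightarrow{d}\mathcal N(0,W)$$
along every sequence $(m_n,\sigma_n,G_n)\in\Theta\times\mathcal F_n$, with the target computed under that sequence.

**Theorem 4.3.** *Assume $\mathcal H(\gamma)$ with $\gamma<1/2$, $\mathcal D$ and $\mathcal I$. Every regular estimator has $W\ge V(\gamma)$. A regular estimator with $W=V(\gamma)$ exists if and only if $\sqrt k\,\Delta_n\to0$, and in that case $\widehat\xi^{\rm CF}_{\tau_n}(Y\mid x)$ is one.*

**Remark 3.** The variance bound applies to regular estimators only, so it does not exclude a smaller variance at $F$ alone. Both lower bounds use Le Cam's two-point method with the bump alternatives familiar from Stone (1980) and Tsybakov (2009).

## 5. Examples

Assume $\mathcal H(\gamma)$, $\mathcal D$ and $\mathcal I$, with $U(t)\sim C_0t^\gamma$ and $k=n^\vartheta$ for some $0<\vartheta<1$. Write $\bar\alpha=\alpha/(2\alpha+d)$ and $\bar\beta=\beta/(2\beta+d)$. Then $v_n\Delta_n\to0$ is equivalent to
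$$
\vartheta<\min\Big\{2\bar\beta,\ \frac{2(\bar\alpha+\gamma)}{1+2\gamma}\Big\}\quad\text{if }\gamma<\tfrac12,\qquad
\vartheta<\min\Big\{\frac{\bar\beta}{1-\gamma},\ \bar\alpha+\gamma\Big\}\quad\text{if }\gamma>\tfrac12.
$$
In comparison, condition (15) of Chen et al. (2023) requires $\sqrt k$-consistent estimates of both $m(x)$ and $\sigma(x)$. The two hypotheses in the proof of Theorem 4.2 show that this cannot hold uniformly over $\Theta$ once $\vartheta>2(\bar\alpha\wedge\bar\beta)$.

**Rough mean.** Take Student noise with 3 degrees of freedom, $d=4$, $\alpha=1/2$ and $\beta=2$. The earlier condition allows at most $\vartheta\le1/5$. The exact range is $\vartheta<1/2$.

**Infinite variance.** Take Student noise with $3/2$ degrees of freedom and $d=\alpha=\beta=1$. The earlier theorem does not apply. Here $v_n\asymp k^{1/3}$ and $\Delta_n\asymp n^{-1/3}$, so the cross-fitted estimator has the stable limit (5) at every intermediate level.

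## 6. Conclusion

A finite mean and a regularly varying right tail with $0<\gamma<1$ are all that the intermediate limit theory of the direct estimator requires of the noise. Under $\mathcal D$ and $\mathcal I$, the oracle can be matched exactly when $v_n\Delta_n\to0$. The optimality statements concern intermediate levels, known Hölder exponents, and a fixed noise law or its local neighborhoods. We have not studied adaptation to unknown smoothness, optimality at extreme levels or finite-sample performance.

## Appendix A. Auxiliary lemmas

Condition $\mathcal H(\gamma)$ is assumed throughout, $n$ is large, and $C$ denotes a constant that may change between occurrences. We write $\xi=T_r(F)$, $\varepsilon_-=\max(-\varepsilon,0)$, and $F_n$ for the empirical distribution function of the errors. Karamata's theorem and Potter's bounds are used as in de Haan and Ferreira (2006, Theorem B.1.5 and Proposition B.1.9). Define
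$$
\chi(y)=\int_{-\infty}^yF(z)^{r-1}dz,\qquad L_n=\frac rn\sum_{i=1}^n\{\chi(\varepsilon_i)-\mathbb E\chi(\varepsilon)\}.
$$

**Lemma A.1.**

*(i) $\mathbb E(\varepsilon-u)_+=O(u/r)$ and $\xi\sim\Gamma(1-\gamma)u$.*

*(ii) For every $c>0$, $r\int F\overline Fe^{-cr\overline F}dy=O(u)$. Also $\chi(u)=O(u)$ and $\mathbb E\chi(\varepsilon)=O(u/r)$.*

*(iii) If $2<q<1/\gamma$, then $\mathbb E\chi(\varepsilon)^q=O(u^q/r)$ and $r\operatorname{Var}\chi(\varepsilon)\sim r\,\mathbb E\chi(\varepsilon)^2\sim V(\gamma)\xi^2/\log2$.*

*Proof.* Regular variation gives $r\overline F(uy)\to y^{-1/\gamma}$ for $y>0$. For any $q<1/\gamma$, Potter's bounds give $r\overline F(uy)\le Cy^{-q}$ for $y\ge1$.

(i) Integrating the last bound with $q>1$ proves the first claim. The negative half-line contributes at most $F(0)^{r-1}\mathbb E\varepsilon_-$ to (1). Dominated convergence then gives $\xi/u\to\int_0^\infty(1-e^{-y^{-1/\gamma}})\,dy=\Gamma(1-\gamma)$.

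(ii) The ranges $y<0$, $0\le y\le u$ and $y>u$ contribute at most $re^{-cr\overline F(0)}\mathbb E\varepsilon_-$, $u/c$ and $r\mathbb E(\varepsilon-u)_+$, respectively. Next, $\chi(0)\le F(0)^{r-2}\mathbb E\varepsilon_-$ is exponentially small in $r$, and $\chi(u)\le\chi(0)+u$. Finally, $\mathbb E\chi(\varepsilon)=\int F^{r-1}\overline F\le\int F\overline Fe^{-r\overline F/2}$.

(iii) We have $\mathbb E\chi(\varepsilon)^q\le\chi(u)^{q-1}\mathbb E\chi(\varepsilon)+C\,\mathbb E[\varepsilon^q;\varepsilon>u]=O(u^q/r)$. Discarding from $\chi(\varepsilon)$ the integral over $z<0$, which is at most $\chi(0)$, gives
$$
\frac{r\,\mathbb E\chi(\varepsilon)^2}{u^2}=\int_0^\infty\!\!\int_0^\infty F(uy)^{r-1}F(uz)^{r-1}\,r\overline F(u(y\vee z))\,dy\,dz+o(1).
$$
The integrand is at most $1$, because $rt(1-t)^{r-1}\le1$ on $[0,1]$. It is at most $C(y\vee z)^{-q}$ when $y\vee z\ge1$. Dominated convergence and the substitutions $y=s^{-\gamma}$, $z=t^{-\gamma}$ give the limit $\Gamma(1-\gamma)^2V(\gamma)/\log2$. The squared mean is negligible by (ii). □

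The next lemma controls the weight that an observation can receive after its rank has been perturbed.

**Lemma A.2.** *Fix $K\ge1$. Put $\Lambda(y)=K^2(2+y_+)$ and $W_i=(r/n)F_n(\Lambda(\varepsilon_i))^{r-2}$. Then $n\mathbb EW_1=O(1)$ and $n\mathbb E(W_1|\varepsilon_1|)=O(u)$.*

*Proof.* Given $\varepsilon_1$, the count $n\overline F_n(\Lambda(\varepsilon_1))$ is binomial with parameters $n-1$ and $\overline F(\Lambda(\varepsilon_1))$. Let $S(y)=\mathbb P(\varepsilon\ge y)$. By regular variation there is $c>0$ with $\overline F(\Lambda(y))\ge2cS(y)$ for all $y$. Since $F_n^{r-2}\le e^{-(r-2)\overline F_n}$ and $r=o(n)$,
$$
n\mathbb E(W_1\mid\varepsilon_1)\le r\exp\{-(n-1)(1-e^{-(r-2)/n})\overline F(\Lambda(\varepsilon_1))\}\le re^{-crS(\varepsilon_1)}.
$$
As $\mathbb P(S(\varepsilon_1)\le t)\le t$, this yields $n\mathbb EW_1\le1/c$. From $|\varepsilon|\le u+(\varepsilon-u)_++\varepsilon_-$ we get
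$$
n\mathbb E(W_1|\varepsilon_1|)\le u/c+r\mathbb E(\varepsilon-u)_++re^{-cr\overline F(0)}\mathbb E\varepsilon_-=O(u).\qquad\square
$$

We now expand in the distribution function, as Boos (1979) did for fixed L-statistics. No density is then needed.

**Lemma A.3.** $M(\varepsilon)=\xi+L_n+O_{\mathbb P}(u/k)$.

*Proof.* The weights of $T_r(F_n)$ are $\omega_i'=(i/n)^r-((i-1)/n)^r$. Let $\omega_i''=(r/n)(i/n)^{r-1}$. Comparison with an integral gives $1\le\sum_i\omega_i''\le1+r/n$. Both $\omega_i''-\omega_i$ and $\omega_i''-\omega_i'$ therefore lie between $0$ and $(r/n)^2(i/n)^{r-2}$, the latter by Taylor's formula. Since $i/n\le F_n(\varepsilon_{i,n})$, Lemma A.2 gives
$$
|M(\varepsilon)-T_r(F_n)|\le\frac rn\sum_iW_i|\varepsilon_i|=O_{\mathbb P}(u/k).
$$

We have $T_r(F_n)-\xi=\int(F^r-F_n^r)$ and $L_n=\int rF^{r-1}(F-F_n)$. Hence
$$
|T_r(F_n)-\xi-L_n|\le r^2\int(F_n-F)^2(F^{r-2}+F_n^{r-2})\,dy. \tag{11}
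$$
Fix $y$, and put $t=\overline F(y)$, $\theta=(r-2)/n$, $Q=1-t+te^{-\theta}$ and $\tilde t=te^{-\theta}/Q$. Exponential tilting of the binomial law gives
$$
\mathbb E\big[(\overline F_n(y)-t)^2e^{-(r-2)\overline F_n(y)}\big]=Q^n\Big\{\frac{\tilde t(1-\tilde t)}n+(t-\tilde t)^2\Big\}.
$$
Here $Q^n\le e^{-rt/2}$, $\tilde t(1-\tilde t)\le Ct(1-t)$ and $|t-\tilde t|\le C\theta t(1-t)$. The last display is thus at most
$$Cn^{-1}t(1-t)(1+rt)e^{-rt/2}\le Cn^{-1}t(1-t)e^{-rt/4}.$$
The same bound holds for $F^{r-2}\,\mathbb E(F_n-F)^2$. By Lemma A.1(ii), the right side of (11) has mean $O(ru/n)=O(u/k)$. □

**Lemma A.4.** *Under $\mathcal R(\eta_n)$, $M(\widehat\varepsilon)-M(\varepsilon)=O_{\mathbb P}(u\eta_n)$.*

*Proof.* Under (a) we use the monotonicity argument of Girard et al. (2021). Let $\eta$ be the maximum in (a). When $\eta<1$, the maps $y\mapsto y\pm\eta(u+|y|)$ are increasing, so $|\widehat\varepsilon_{i,n}-\varepsilon_{i,n}|\le\eta(u+|\varepsilon_{i,n}|)$. Since $\omega_i\le\omega_i''$, the difference is at most $\eta(u+\sum_iW_i|\varepsilon_i|)$, and Lemma A.2 applies.

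Under (b), let $R_i$ and $\widehat R_i$ be the ranks of $\varepsilon_i$ and $\widehat\varepsilon_i$, with ties broken arbitrarily. The weights $\omega_i$ increase, so the rearrangement inequality gives
$$
\sum_i\omega_{R_i}(\widehat\varepsilon_i-\varepsilon_i)\le M(\widehat\varepsilon)-M(\varepsilon)\le\sum_i\omega_{\widehat R_i}(\widehat\varepsilon_i-\varepsilon_i).
$$
Consider the event that all $|a_i|$, $b_i$ and $b_i^{-1}$ are at most $K$. Its probability is close to one for large $K$. On it, $\widehat\varepsilon_j\le\widehat\varepsilon_i$ implies $\varepsilon_j\le\Lambda(\varepsilon_i)$. Both ranks are then at most $nF_n(\Lambda(\varepsilon_i))$, whence
$$
|M(\widehat\varepsilon)-M(\varepsilon)|\le\sum_iW_i\big(|a_i|+|b_i-1||\varepsilon_i|\big).
$$
By independence and Lemma A.2, the conditional mean of this sum given $(a_i,b_i)_{i\le n}$ is at most $Cn^{-1}\sum_i(|a_i|+u|b_i-1|)$. Markov's inequality completes the proof. □

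The next lemma makes the constraints (8) solvable. This is where the heavy tail helps the first stage.

**Lemma A.5.** *Let $Z=(\varepsilon-c)/\lambda$ for constants $c$ and $\lambda>0$. The functions*
$$v\mapsto\mathbb E\phi^{(j)}(Z-v)\quad(0\le j\le J),\qquad v\mapsto\mathbb E[Z\phi'(Z-v)]$$
*are linearly independent in $L^2[-1,1]$.*

*Proof.* Since $\mathbb E|Z|<\infty$, these functions are entire and integrable on $\mathbb R$. A combination with coefficients $a_0,\dots,a_J,b$ that vanishes on $[-1,1]$ therefore vanishes on $\mathbb R$. Let $\varphi$ be the characteristic function of $Z$ and $P(t)=\sum_ja_j(it)^j$. Taking Fourier transforms and cancelling $e^{-t^2/2}$ gives
$$
P(t)\varphi(t)+bt\varphi'(t)=0.
$$
At $t=0$ this gives $P(0)=0$. If $b\ne0$, it follows that $\varphi$ is the exponential of a polynomial. Then $Z$ has moments of all orders, contrary to $\gamma>0$. So $b=0$, and $P=0$ because $\varphi$ does not vanish near zero. □

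The last lemma is a standard bound for piecewise polynomial regression.

**Lemma A.6.** *Let $(X_i,\Upsilon_i)$, $i\le N\asymp n$, be i.i.d., with the design of $\mathcal D$. Suppose that $\|f\|_{C^\nu}\le K$, $|\mathbb E(\Upsilon\mid X)-f(X)|\le R_n$ and $|\Upsilon-\mathbb E(\Upsilon\mid X)|\le K$. Uniformly over such laws, the $\nu$-fit $\widehat f$ satisfies*
$$
\|\widehat f-f\|_\infty=O_{\mathbb P}\big(R_n+\pi_n(\nu)\sqrt{\log n}\big),\qquad
|\widehat f(x)-f(x)|+\|\widehat f-f\|_1=O_{\mathbb P}\big(R_n+\pi_n(\nu)\big).
$$

*Proof.* The side $h$ of the cubes satisfies $h^\nu\asymp(nh^d)^{-1/2}\asymp\pi_n(\nu)$. On a cube, let $\mathbf b$ be the vector of monomials in coordinates rescaled to $[0,1]^d$, extended by zero outside. The mean of $(Nh^d)^{-1}\sum_i\mathbf b(X_i)\mathbf b(X_i)^\top$ has eigenvalues bounded away from zero and infinity. By Bernstein's inequality and a union bound, so do these matrices themselves, in all cubes, with probability tending to one.

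On that event the fit reproduces polynomials and its weights have bounded absolute sum. Its error on a cube is therefore at most
$$
C(h^\nu+R_n)+C\Big\|\frac1{Nh^d}\sum_i\mathbf b(X_i)\{\Upsilon_i-\mathbb E(\Upsilon_i\mid X_i)\}\Big\|.
$$
Given the design, the sum has $O(nh^d)$ nonzero terms, which are independent, centered and bounded. Its second moment gives the pointwise and $L^1$ bounds. Hoeffding's inequality and a union bound give the uniform bound. □

## Appendix B. Proofs of main results

**Proof of Theorem 3.1.** We show that $v_n$ has the stated order, that $v_n=O(\sqrt k)$, and that $v_nL_n/\xi\xrightarrow{d}Z_\gamma$. Lemmas A.3 and A.4 then give the result.

*Case $\gamma<1/2$.* Lemma A.1(iii) gives $\operatorname{Var}L_n\sim V(\gamma)\xi^2/k$. The Lyapunov ratio of order $q$ is $O((n/r)^{1-q/2})$, which tends to zero.

*Reduction for $\gamma\ge1/2$.* The function $\chi(y)-(y-u)_+$ equals $\chi(y)$ for $y\le u$, and $\chi(u)-\int_u^y(1-F^{r-1})$ for $y>u$. By Lemma A.1 it is uniformly $O(u)$, and its absolute mean under $F$ is $O(u/r)$. Its variance is thus $O(u^2/r)$, so
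$$
L_n=\frac rnS_n+O_{\mathbb P}(u/\sqrt k),\qquad S_n=\sum_{i=1}^n\{(\varepsilon_i-u)_+-\mathbb E(\varepsilon-u)_+\}.
$$
For the limit law it suffices to prove that $u\sqrt k=o(s_n)$, which means $v_n=o(\sqrt k)$, and that $S_n/s_n\xrightarrow{d}Z_\gamma$. Potter's bounds give $U(n)/u=k^{\gamma+o(1)}$.

*Case $\gamma>1/2$.* The last relation gives $u\sqrt k=o(s_n)$ and $v_n=k^{1-\gamma+o(1)}$. Write $(\varepsilon-u)_+=\varepsilon_+-(\varepsilon_+\wedge u)$. By Karamata's theorem, $\mathbb E(\varepsilon_+\wedge u)^2=O(u^2/r)$. Hence
$$S_n=\sum_i\{(\varepsilon_i)_+-\mathbb E\varepsilon_+\}+O_{\mathbb P}(u\sqrt k).$$
Since $n\overline F(U(n)y)\to y^{-1/\gamma}$ and $1<1/\gamma<2$, the centered sum divided by $U(n)$ converges to $Z_\gamma$ by the stable central limit theorem (Feller, 1971, Section XVII.5).

*Case $\gamma=1/2$.* Fix $K>1$. Restricting the integral in $s_n^2$ to $[u,Ku]$ and to $[U(n)/K,U(n)]$ gives lower bounds asymptotic to $2(n/r)u^2\log K$ and $2U(n)^2\log K$. As $K$ is arbitrary,
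$$u\sqrt k+U(n)=o(s_n).$$
For every $t>0$, Potter's bounds also give $s_n^2\le Cku^2(U(n)/u)^t$. Thus $v_n=k^{1/2+o(1)}$.

Now write $(\varepsilon-u)_+=\varepsilon'+(\varepsilon-U(n))_+$, where $\varepsilon'=((\varepsilon\wedge U(n))-u)_+$. The second part is negligible because $n\mathbb E(\varepsilon-U(n))_+=O(U(n))$. The first is bounded by $U(n)=o(s_n)$, and
$$
n\operatorname{Var}\varepsilon'=2n\int_u^{U(n)}(y-u)\overline F(y)\,dy-n(\mathbb E\varepsilon')^2=s_n^2+O(ku^2)\sim s_n^2.
$$
Lindeberg's theorem applies. □

**Proof of Theorem 3.2.** Theorem 3.1 with $\widehat\varepsilon=\varepsilon$ gives $M(\varepsilon)/u\xrightarrow{\mathbb P}\Gamma(1-\gamma)$. The two estimators in (2) differ by
$$
\bar m(x)-m(x)+\{\bar\sigma(x)-\sigma(x)\}M(\varepsilon)+\bar\sigma(x)\{M(\widehat\varepsilon)-M(\varepsilon)\}.
$$
This is $O_{\mathbb P}(u\eta_n)$ by (4) and Lemma A.4. Since $\xi_{\tau_n}(Y\mid x)\sim\sigma(x)\xi$, Theorem 3.1 gives (5). The argument also applies along any sequence in $\Theta$, where $m(x)$ and $\log\sigma(x)$ stay bounded. □

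**Proof of Theorem 3.3.** Under (6), $|A|$ is regularly varying with index $\rho$, and $U(t)=C_0t^\gamma\{1+O(|A(t)|)\}$ for some $C_0>0$ (de Haan and Ferreira, 2006, Theorems 2.3.3 and B.2.2). Insert this in
$$T_r(F)=\int_0^1U(1/t)\,r(1-t)^{r-1}dt.$$
The main term is a beta integral, equal to $C_0\Gamma(1-\gamma)r^\gamma\{1+O(1/r)\}$. By Potter's bounds, the error from $t$ near zero is $O(r^\gamma|A(r)|)$. The error from the remaining range is exponentially small. Applying this at both levels gives
$$\xi_{\tau_n'}(\varepsilon)=e^{\gamma\ell_n}\xi\,\{1+O(k^{-1/2})\}.$$
Together with Lemma A.4, it follows that
$$
\log\frac{e^{\bar\gamma\ell_n}M(\widehat\varepsilon)}{\xi_{\tau_n'}(\varepsilon)}=(\bar\gamma-\gamma)\ell_n+\log\frac{M(\varepsilon)}{\xi}+O_{\mathbb P}(\eta_n+k^{-1/2}).
$$
The first term multiplied by $w_n$ tends to $\Psi$, and the second multiplied by $v_n$ tends to $Z_\gamma$. The remainder is $o_{\mathbb P}(1/(v_n\wedge w_n))$. By (4) and $u=O(\xi_{\tau_n'}(\varepsilon))$, estimating $m(x)$ and $\sigma(x)$ adds a relative error $O_{\mathbb P}(\eta_n)$. This proves both limits.

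Finally, $\ell_n\ge\log k-O(1)$, and $\ell_n\sim\log k$ if $c'>0$. Since $U(t)\sim C_0t^\gamma$, we have $v_n\asymp\sqrt{k/\log k}$ for $\gamma=1/2$ and $v_n\asymp k^{1-\gamma}$ for $\gamma>1/2$. The stated comparisons of $v_n$ and $w_n$ follow. □

**Proof of Proposition 4.1.** Put $\zeta=n^{-\kappa}$ and
$$
E_l=\zeta^{l+1}+\pi_n(s)\log n,\qquad D_l=\zeta^{l+1}+\pi_n(\beta)\log n.
$$
Then $n^{-1/2}\le D_l\le E_l=O(\zeta)$. Let $c_*=\mathbb E\varepsilon$ and $\lambda_*=\mathbb E|\varepsilon-F^{-1}(1/2)|>0$.

We construct by induction $(c_l,\lambda_l)\xrightarrow{\mathbb P}(c_*,\lambda_*)$, measurable with respect to blocks $0,\dots,2l$, such that the functions (10) formed from $(\bar m_l,\bar\sigma_l,c_l,\lambda_l)$ satisfy
$$
\|\mu_l\|_\infty=O_{\mathbb P}(E_l),\qquad \|\delta_l\|_\infty=O_{\mathbb P}(D_l). \tag{12}
$$
All bounds below are uniform over $\Theta$.

*Step 1: the initial estimator.* Define $(c_0,\lambda_0)$ by (7) with $F^{-1}$ in place of $\widehat Q$. This pair converges to $(c_*,\lambda_*)$.

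With probability tending to one, every cube of the $s_0$-grid contains at least a constant times $\pi_n(s_0)^{-2}$ points. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, again with probability tending to one, the empirical distribution function of the errors in every cube is uniformly within $t_n'=C\pi_n(s_0)\sqrt{\log n}$ of $F$. Its quantile function $Q_\varepsilon(t)$ then lies between $F^{-1}(t-t_n')$ and $F^{-1}(t+t_n')$. Since $|F^{-1}(t)|\le\mathbb E|\varepsilon|/\min(t,1-t)$,
$$
\sup_{[t_n,1-t_n]}|Q_\varepsilon|=O(\log n),\qquad \int_{t_n}^{1-t_n}|Q_\varepsilon-F^{-1}|\,dt=O(t_n'\log n).
$$
For $z$ and $X_i$ in the same cube, $|Y_i-m(z)-\sigma(z)\varepsilon_i|\le C\pi_n(s_0)(1+|\varepsilon_i|)$. As in the proof of Lemma A.4, this inequality passes to the quantile functions. Hence $\bar m_0-m-c_0\sigma$ and $\bar\sigma_0-\lambda_0\sigma$ are uniformly $O_{\mathbb P}(\pi_n(s_0)\log^{3/2}n)=O_{\mathbb P}(\zeta)$. This is (12) for $l=0$.

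*Step 2: the scores.* Assume (12) for some $l\le J-1$. The residuals are
$$
\widehat\varepsilon_i=\mu_l(X_i)+e^{\delta_l(X_i)}(\varepsilon_i-c_l)/\lambda_l.
$$
For fixed $i$ and $j$ we have $\sup_y|y^ig_w^{(j)}(y)|\le C\|w\|$. So each partial derivative of $(\mu,\delta)\mapsto g_w(\mu+e^\delta y)$ is bounded by $C\|w\|$, uniformly in $y$ and in $|\mu|,|\delta|\le1$.

The left sides of (8) are the inner products of $w$ with
$$v\mapsto\mathbb P_N\phi^{(j)}(\widehat\varepsilon-v),\qquad v\mapsto\mathbb P_N\,\widehat\varepsilon\,\phi'(\widehat\varepsilon-v).$$
Given the earlier blocks, these are averages of bounded i.i.d. elements of $L^2[-1,1]$. They lie within $O_{\mathbb P}(n^{-1/2})$ of their conditional means. Those means converge in probability to the functions of Lemma A.5 for $(c_*,\lambda_*)$. The Gram matrix therefore has a nonsingular limit, and (8) is solvable with probability tending to one, with $\|w\|=O_{\mathbb P}(1)$.

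Define
$$H_p(\mu,\delta)=\int g_p\big(\mu+e^\delta(y-c_l)/\lambda_l\big)\,dF(y).$$
Each of its derivatives is $O_{\mathbb P}(1)$ uniformly on $[-1,1]^2$. Let $P_X$ be the design law. By the Cauchy–Schwarz inequality, replacing the averages in (8) by their conditional means gives, for $0\le j\le J$,
$$
\int\partial_\mu^jH_p(\mu_l,\delta_l)\,dP_X=\mathbb 1\{p=j=1\}+O_{\mathbb P}(n^{-1/2}), \tag{13}
$$
and also
$$
\int\{\mu_l\,\partial_\mu H_p(\mu_l,\delta_l)+\partial_\delta H_p(\mu_l,\delta_l)\}\,dP_X=\mathbb 1\{p=2\}+O_{\mathbb P}(n^{-1/2}).
$$
By (12), the values at $(0,0)$ satisfy
$$
H_p=O_{\mathbb P}(E_l),\qquad \partial_\mu H_p=\mathbb 1\{p=1\}+O_{\mathbb P}(E_l),\qquad \partial_\delta H_p=\mathbb 1\{p=2\}+O_{\mathbb P}(E_l). \tag{14}
$$
In particular, uniformly on $[0,1]^d$,
$$
H_1(\mu_l,\delta_l)=H_1(0,0)+\mu_l+O_{\mathbb P}(\zeta E_l). \tag{15}
$$

*Step 3: high-order insensitivity of the scale score.* Let $h_j=\partial_\mu^jH_2(0,0)$. In (13), replace $\delta_l$ by zero at a cost $O_{\mathbb P}(D_l)$, and expand in $\mu$. For $1\le j\le J$ this gives
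$$
h_j+\sum_{i=1}^{J-j}\frac{h_{j+i}}{i!}\int\mu_l^i\,dP_X=O_{\mathbb P}(\zeta^{J+1-j}+D_l).
$$
The system is triangular, and $\int\mu_l^i\,dP_X=O_{\mathbb P}(\zeta^i)$. Downward induction from $j=J$ gives $h_j=O_{\mathbb P}(\zeta^{J+1-j}+D_l)$. Taylor's formula now yields
$$H_2(\mu_l,0)=H_2(0,0)+O_{\mathbb P}(\zeta^{J+1}+\zeta D_l).$$
By (14), $H_2(\mu_l,\delta_l)-H_2(\mu_l,0)=\delta_l\{1+O_{\mathbb P}(\zeta)\}$. Also $\zeta^{J+1}\le\zeta D_l$, because $l\le J-1$. Hence, uniformly on $[0,1]^d$,
$$
H_2(\mu_l,\delta_l)=H_2(0,0)+\delta_l+O_{\mathbb P}(\zeta D_l). \tag{16}
$$

*Step 4: the update.* Set
$$c_{l+1}=c_l+\lambda_lH_1(0,0),\qquad \lambda_{l+1}=\lambda_le^{H_2(0,0)}.$$
By (14), these converge in probability to $c_*$ and $\lambda_*$.

Condition on blocks $0,\dots,2l+1$. By (15), (16) and $\|\bar\sigma_l-\lambda_l\sigma\|_\infty=O_{\mathbb P}(D_l)$, the pseudo-responses (9) have regression functions
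$$
m+c_{l+1}\sigma+O_{\mathbb P}(\zeta E_l)\qquad\text{and}\qquad\log(\lambda_{l+1}\sigma)+O_{\mathbb P}(\zeta D_l).
$$
The leading terms have $C^s$ and $C^\beta$ norms $O_{\mathbb P}(1)$, respectively. The centered pseudo-responses have a uniform bound that is $O_{\mathbb P}(1)$. Lemma A.6, applied conditionally, gives (12) at step $l+1$.

At the last step, $\zeta E_{J-1}=o(\pi_n(s))$ and $\zeta D_{J-1}=o(\pi_n(\beta))$, since $\zeta^J\le n^{-1/2}$. The second bound of Lemma A.6 then gives the pointwise and $L^1$ rates, with $(c,\lambda)=(c_J,\lambda_J)$. □

**Proof of Theorem 4.1.** Fix a half $I_j$, and apply (3) with the constants of Proposition 4.1. The estimator is unchanged, and the residuals become $a_i+b_i\varepsilon_i$ with
$$
a_i=\lambda\mu(X_i)+c(1-e^{\delta(X_i)}),\qquad b_i=e^{\delta(X_i)}.
$$
This array is independent of $(\varepsilon_i)_{i\in I_j}$. We have $\pi_n(s)/u+\pi_n(\beta)=O(\Delta_n)$. Proposition 4.1 and Markov's inequality, applied given the training half, therefore verify $\mathcal R(\Delta_n)$(b). The pointwise bounds verify (4) with $\eta_n=\Delta_n$. By Theorem 3.2,
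$$
\widehat\xi^{(j)}=m(x)+\sigma(x)M\big((\varepsilon_i)_{i\in I_j}\big)+O_{\mathbb P}(u\Delta_n).
$$
Apply Lemma A.3 to each half and to the whole sample, always with the same $r$. The two linear terms, weighted by $n_j/n$, add up to $L_n$. Thus
$$
\sum_{j=1}^2\frac{n_j}nM\big((\varepsilon_i)_{i\in I_j}\big)=M(\varepsilon)+O_{\mathbb P}(u/k).
$$
This proves the bound, as $\xi_{\tau_n}(Y\mid x)\asymp u$ uniformly over $\Theta$. The limit law follows from Theorem 3.1 and $v_n/k\to0$. □

**Proof of Theorem 4.2.** Write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Affine invariance, the triangle inequality and $\mathcal I$ give
$$
\mathsf h\big(\operatorname{law}(a+e^t\varepsilon),F\big)\le|a|\,\|(\sqrt f)'\|_2+|t|\,\|y(\sqrt f)'+\tfrac12\sqrt f\|_2\le C(|a|+|t|). \tag{17}
$$
Take a smooth, compactly supported $\Phi:\mathbb R^d\to[0,1]$ with $\Phi(0)=1$, and let $\Phi_\nu(z)=\pi_n(\nu)\Phi(n^{1/(2\nu+d)}(z-x))$. Then
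$$
\|\Phi_\nu\|_{C^\nu}\le C,\qquad \mathbb E\Phi_\nu(X)^2\le C/n,\qquad \mathbb E\Phi_\nu(X)=o(n^{-1/2}). \tag{18}
$$
Consider $(m_0,\sigma_0)=(0,1)$ and $(m_1,\sigma_1)=(\theta\Phi_\alpha,e^{\theta\Phi_\beta})$, with sample laws $P_0$ and $P_1$. By (17) and (18), $\mathsf h^2(P_0,P_1)\le C\theta^2$. For small $\theta>0$, both pairs lie in $\Theta$ and the total variation distance is at most $1/4$.

Let $\widetilde\xi_0$ and $\widetilde\xi_1$ be the two oracles, regarded as functions of the data. Under $P_0$, the variables $(Y_i-m_1(X_i))/\sigma_1(X_i)$ satisfy $\mathcal R(n^{-1/2})$(b), by (18). Since $n^{-1/2}=o(\Delta_n)$, Lemma A.4 gives
$$
\widetilde\xi_1-\widetilde\xi_0=\theta\pi_n(\alpha)+(e^{\theta\pi_n(\beta)}-1)M(\varepsilon)+o_{\mathbb P}(u\Delta_n).
$$
As $M(\varepsilon)/u\xrightarrow{\mathbb P}\Gamma(1-\gamma)>1$, this exceeds $2\theta u\Delta_n/3$ with $P_0$-probability tending to one. For $A_j=\{|\widehat T_n-\widetilde\xi_j|\ge\theta u\Delta_n/3\}$, it follows that
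$$
P_0(A_0)+P_1(A_1)\ge P_0(A_0\cup A_1)-\tfrac14\ge\tfrac34-o(1).
$$
This proves the bound with $c=\theta/3$. The two true extremiles also differ by at least $\theta u\Delta_n$ for large $n$, so the same argument applies to them. The equivalence follows from this bound and Theorem 4.1. □

**Proof of Theorem 4.3.** For $G\in\mathcal F_n$, the Cauchy–Schwarz inequality gives $(G-F)^2\le F\overline F/n$. Also $\overline G\ge\overline F/2$. Taylor's formula, as in (11), and Lemma A.1(ii) yield
$$
T_r(G)=\xi+r\int\chi\psi\,dF+O(u/k), \tag{19}
$$
uniformly over $\mathcal F_n$. The middle term is $O(u/\sqrt k)$ by Lemma A.1(iii).

*Sufficiency.* Suppose that $\sqrt k\,\Delta_n\to0$, and take any sequence $(m_n,\sigma_n,G_n)$. When the noise law is $F$, Theorem 4.1 and Lemma A.3 give
$$
\widehat\xi^{\rm CF}_{\tau_n}(Y\mid x)=m_n(x)+\sigma_n(x)(\xi+L_n)+o_{\mathbb P}(u/\sqrt k).
$$
The likelihood ratio for replacing $F$ by $G_n$ has second moment at most $(1+1/n)^n\le e$. The expansion therefore also holds under $G_n$. By (19),
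$$
\xi+L_n-T_r(G_n)=\frac rn\sum_i\Big\{\chi(\varepsilon_i)-\int\chi\,dG_n\Big\}+O(u/k).
$$
Since $dG_n/dF\to1$ uniformly, the moment estimates for $\chi$ in Lemma A.1 hold under $G_n$. Lyapunov's theorem gives the limit $\mathcal N(0,V(\gamma))$.

*Variance bound and necessity.* Let $\widehat T_n$ be regular with variance $W$. With moments taken under $F$, put
$$
\chi^\circ=\chi\wedge(uk^{1/8}),\qquad \psi_n=\frac{\chi^\circ-\mathbb E\chi^\circ}{\sqrt{n\operatorname{Var}\chi^\circ}},\qquad dG_n=(1+\psi_n)\,dF.
$$
Lemma A.1(iii) gives $\mathbb E(\chi-\chi^\circ)^2=o(u^2/r)$. Hence $\|\psi_n\|_\infty=O(k^{-3/8})$, so $G_n\in\mathcal F_n$ and $n\mathsf h^2(G_n,F)\to1/4$. By (19),
$$\sqrt k\,\{T_r(G_n)/\xi-1\}\to\sqrt{V(\gamma)}.$$

Let $P_0$ be as in the previous proof. Let $P_1'$ be the sample law for $(m_1,\sigma_1,G_n)$, with $\theta\ge0$ small. Given $X=z$, the two laws of $Y$ are within Hellinger distance $\mathsf h(G_n,F)+C\theta(\Phi_\alpha+\Phi_\beta)(z)$. By (18), the squared distance for one observation is at most $\{1+C\theta^2+o(1)\}/(4n)$. Therefore
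$$
\liminf_n\int\sqrt{dP_0\,dP_1'}\ge\exp\{-(1+C\theta^2)/8\}. \tag{20}
$$

The target under $P_1'$ is $\xi'=\theta\pi_n(\alpha)+e^{\theta\pi_n(\beta)}T_r(G_n)$. It satisfies $\xi'/\xi\to1$ and, for a constant $c>0$ not depending on $\theta$,
$$
\sqrt k(\xi'/\xi-1)\ge\sqrt{V(\gamma)}+c\theta\sqrt k\,\Delta_n+o(1).
$$
Let $\Delta=\min(1,\limsup_n\sqrt k\,\Delta_n)$. Along a subsequence, the left side tends to some $t\in[\sqrt{V(\gamma)}+c\theta\Delta,\infty]$. By regularity, $\sqrt k(\widehat T_n/\xi-1)$ then converges to $\mathcal N(0,W)$ under $P_0$. Under $P_1'$ it converges to $\mathcal N(t,W)$, or to $+\infty$ if $t=\infty$.

Hellinger affinity does not decrease when the data are replaced by a statistic, and it is upper semicontinuous under weak convergence on $[-\infty,\infty]$. So (20) excludes $t=\infty$ and $W=0$, and gives
$$e^{-t^2/(8W)}\ge e^{-(1+C\theta^2)/8}.$$
For all small $\theta\ge0$ we thus have
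$$
\big(\sqrt{V(\gamma)}+c\theta\Delta\big)^2\le W(1+C\theta^2).
$$
Taking $\theta=0$ gives $W\ge V(\gamma)$. If $W=V(\gamma)$, subtracting $V(\gamma)$, dividing by $\theta$ and letting $\theta\downarrow0$ gives $\Delta=0$. □

## References

Ahmad, A.A., Deme, E.H., Diop, A., Girard, S., Usseglio-Carleve, A., 2020. Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. Electronic Journal of Statistics 14, 4421–4456.

Bonhomme, S., Jochmans, K., Weidner, M., 2024. A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Boos, D.D., 1979. A differential for L-statistics. The Annals of Statistics 7, 955–959.

Chaouch, M., Bouchentouf, A.A., 2026. Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974.

Chen, Y., Ma, M., Sun, H., 2023. Statistical inference for extreme extremile in heavy-tailed heteroscedastic regression model. Insurance: Mathematics and Economics 111, 142–162.

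Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. The Econometrics Journal 21, C1–C68.

Csörgő, S., Haeusler, E., Mason, D.M., 1991. The asymptotic distribution of extreme sums. The Annals of Probability 19, 783–811.

Csörgő, S., Mason, D.M., 1986. The asymptotic distribution of sums of extreme values from a regularly varying distribution. The Annals of Probability 14, 974–983.

Daouia, A., Gijbels, I., Stupfler, G., 2019. Extremiles: a new perspective on asymmetric least squares. Journal of the American Statistical Association 114, 1366–1381.

Daouia, A., Gijbels, I., Stupfler, G., 2022. Extremile regression. Journal of the American Statistical Association 117, 1579–1586.

Daouia, A., Hachem, J., Stupfler, G., 2026. Extreme value inference for heterogeneous heavy-tailed data: a derandomization theory. TSE Working Paper 1727.

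Daouia, A., Stupfler, G., Usseglio-Carleve, A., 2025. Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. TSE Working Paper 1565.

de Haan, L., Ferreira, A., 2006. Extreme Value Theory: An Introduction. Springer.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley.

Girard, S., Stupfler, G., Usseglio-Carleve, A., 2021. Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. The Annals of Statistics 49, 3358–3382.

Jin, J., Mackey, L., Syrgkanis, V., 2025. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Mackey, L., Syrgkanis, V., Zadik, I., 2018. Orthogonal machine learning: power and limitations. In: Proceedings of the 35th International Conference on Machine Learning.

Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. The Annals of Statistics 8, 1348–1360.

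Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Viharos, L., 1991. Limit distributions of linear combinations of extreme and intermediate statistics (in Hungarian). Doctoral dissertation, József Attila University, Szeged.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. The Annals of Statistics 36, 646–664.

Waterman, R.P., Lindsay, B.G., 1996. Projected score methods for approximating conditional scores. Biometrika 83, 1–13.
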